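# $\mathrm{KL}_{\inf}$-UCB with Generic Rewards: A Universal Threshold, Exact Conditions for Optimality, and Exact Regret Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $\mathrm{KL}_{\inf}$-UCB algorithm on nonparametric reward classes. Its analysis rests on a concentration inequality for the empirical $\mathrm{KL}_{\inf}$. Such inequalities are known for classes defined by finitely many moment constraints, and they deteriorate as constraints are added. Panda and Agrawal (2026) treat generic classes by assuming such an inequality. We show that their assumption already fails for sub-Gaussian rewards.

In this work, we prove two concentration inequalities that do not depend on the number of constraints. The first is distribution-free and holds for every class closed under mean-preserving contraction. Under a mild regularity condition, it gives one explicit threshold for which $\mathrm{KL}_{\inf}$-UCB is asymptotically optimal on all such classes, including the bounded, heavy-tailed, finite-variance, sub-Gaussian and sub-exponential models. The second holds for arbitrary convex classes and yields necessary and sufficient conditions for optimality on regular convex classes. When these conditions fail, a correctly specified model can produce polynomial or linear regret. Finally, we find the exact regret tail exponent for every regular convex class closed under contraction.

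## 1 Introduction

In a stochastic multi-armed bandit, an algorithm repeatedly draws a reward from one of $K$ unknown distributions and is judged by its regret against the best of them. Suppose the distributions are known to lie in a class $\mathcal L$. Lai and Robbins (1985) and Burnetas and Katehakis (1996) showed that a suboptimal arm must then be pulled about $\log T/\mathrm{KL}_{\inf}$ times. Here $\mathrm{KL}_{\inf}$ is the divergence from the arm's distribution to the nearest member of $\mathcal L$ that would make the arm optimal. The $\mathrm{KL}_{\inf}$-UCB algorithm plugs the empirical distribution into this quantity and acts optimistically. It can be written down for any class.

It is known to work for only a few. Cappé et al. (2013) treated finitely supported rewards, and Agrawal et al. (2021a) treated bounded and moment-bounded rewards. The main difficulty is to show that the empirical $\mathrm{KL}_{\inf}$ of the best arm is rarely large. The usual argument mixes martingales over a finite-dimensional dual parameter and pays $\log(1+n)$ for each constraint. It gives nothing for a class with infinitely many constraints, such as the sub-Gaussian class.

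Recently, Panda and Agrawal (2026) proved asymptotic optimality and a regret tail upper bound for every class satisfying two concentration assumptions. They verify the assumptions for the classes already mentioned. Their tail bound is shown to meet the lower bound of Fan and Glynn (2025) only for finite supports or under discrimination equivalence. This leads to the following question:

> *For which reward classes is $\mathrm{KL}_{\inf}$-UCB actually optimal, and what is its regret tail on them?*

Our contributions are as follows.

- **A universal threshold.** We prove a concentration inequality with numerical constants for every class closed under mean-preserving contraction (Theorem 3.1). This covers any collection of convex moment constraints. One threshold then makes the algorithm optimal on every regular class of this kind (Theorem 4.1).

- **Necessary and sufficient conditions.** For an arbitrary convex class, we bound the exponential moments of the empirical $\mathrm{KL}_{\inf}$ using only its expectation and its value at a single sample (Theorem 3.2). We deduce exactly which regular convex classes make the algorithm optimal (Theorem 4.2).

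- **Exact regret tails.** We determine the regret tail exponent, uniformly over the deviation window, for every regular convex class closed under contraction (Theorem 5.1).

**Organization:** Section 2 gives the setup. Section 3 states the concentration inequalities, Section 4 treats expected regret, and Section 5 treats regret tails. Proofs are in Appendix A, and earlier work is discussed in Appendix B.

## 2 Preliminaries

### 2.1 Multi-arm Bandit Setup

For a law $P$ on $\mathbb R$, write $m(P)$ for its mean and $P(\phi)=\int\phi\,dP$. A reward class $\mathcal L$ is a Borel set of laws with finite means. For any law $Q$, define
$$\mathrm{KL}_{\inf}(Q,x)=\inf\{\mathrm{KL}(Q,P):P\in\mathcal L,\ m(P)\ge x\}.$$

An instance is $\boldsymbol\nu=(\nu_1,\dots,\nu_K)\in\mathcal L^K$ with $K\ge2$. For the analysis, arms are numbered so that their means satisfy $\mu_1>\dots>\mu_K$. Each arm has its own independent sequence of i.i.d. rewards, and $\hat\nu_{a,n}$ is the empirical law of the first $n$ rewards of arm $a$. For a single law $\nu$, we write $X_1,X_2,\dots$ for the samples and $\hat\nu_n$ for the empirical law. With $N_a(T)$ the number of pulls of arm $a$ and $\Delta_a=\mu_1-\mu_a$, the regret is $R(T)=\sum_a\Delta_aN_a(T)$.

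**Definition 2.1.** An algorithm is *$\mathcal L^K$-optimal* if, on every instance and for every $a\ge2$,
$$\limsup_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\le\frac1{\mathrm{KL}_{\inf}(\nu_a,\mu_1)}.$$

This is the guarantee proved by Panda and Agrawal. It meets the Burnetas–Katehakis lower bound whenever $\mathrm{KL}_{\inf}(\nu_a,\cdot)$ is right-continuous at $\mu_1$. For any class, that holds at all but countably many $\mu_1$. For a convex class, it holds at every $\mu_1$ below the supremum of the means.

### 2.2 Distribution Classes

**Definition 2.2.** A class $\mathcal L$ is *regular* if it is weakly closed and its centered laws are uniformly integrable:
$$\lim_{R\to\infty}\ \sup_{P\in\mathcal L}\mathbb E_P\big[|X-m(P)|\,\mathbb I\{|X-m(P)|>R\}\big]=0.$$

**Definition 2.3.** A law $P$ is a *mean-preserving contraction* of $\nu$, written $P\preceq\nu$, if $P(\phi)\le\nu(\phi)$ for every convex $\phi$. A class is *contraction-closed* if it contains every contraction of each of its members.

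In words, a contraction-closed model never excludes a reward for being less risky than one that it allows. Any collection of constraints $\mathbb E_P[\phi(X,m(P))]\le0$, with each $\phi$ convex in its first argument, defines such a class. Examples include:

- support in a given interval $[a,b]$;
- $\mathbb E|X|^p\le B$, or $\mathbb E|X-m|^p\le B$, for a given $p>1$;
- $\mathbb Ee^{\lambda(X-m)}\le e^{\sigma^2\lambda^2/2}$ for all $\lambda$ (sub-Gaussian), or for $|\lambda|\le\lambda_0$ (sub-exponential).

These classes are also regular. Each bounds a central moment of order greater than one, and weak closedness follows from Fatou's lemma.

The first assumption of Panda and Agrawal is that, for $g(n)=C_1\log(1+n)+C_2$,
$$\mathbb P\big(\exists n:\ n\,\mathrm{KL}_{\inf}(\hat\nu_n,m(\nu))\ge z+g(n)\big)\le e^{-z}.\tag{1}$$

**Example 2.4.** For the $1$-sub-Gaussian class, (1) fails for every function $g$. Take $\nu=N(0,1)$. Any member $P$ with $m(P)\ge0$ satisfies $P\{y\}\le e^{-y^2/2}$ for $y<0$. Hence, when $X_1,\dots,X_4$ are all negative,
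$$4\,\mathrm{KL}_{\inf}(\hat\nu_4,0)\ge\tfrac12\textstyle\sum_{i\le4}X_i^2-4\log4.$$
The probability that all four are negative and $\frac12\sum X_i^2\ge z$ is $(1+z)e^{-z}/16$, which is not $O(e^{-z})$.

## 3 Concentration of the Empirical $\mathrm{KL}_{\inf}$

Example 2.4 shows that the threshold in (1) needs a correction that is unbounded in $z$. A square-root correction suffices for all contraction-closed classes at once. For $z\ge0$, set
$$\beta(z,n)=\Big(\sqrt{z+3\log(1+n)}+\sqrt{3+2\log n}\Big)^2.$$

**Theorem 3.1 (Universal concentration).** *For every law $\nu$ with finite mean and every $z\ge0$,*
$$\mathbb P\Big(\exists n\ge1:\ \inf_{P\preceq\nu}n\,\mathrm{KL}(\hat\nu_n,P)\ge\beta(z,n)\Big)\le e^{-z}.$$
*In particular, the same bound holds for $n\,\mathrm{KL}_{\inf}(\hat\nu_n,m(\nu))$ in every contraction-closed class containing $\nu$.*

Thus $\{m(P):P\in\mathcal L,\ n\,\mathrm{KL}(\hat\nu_n,P)\le\beta(\log\frac1\delta,n)\}$ is a two-sided $(1-\delta)$ confidence sequence for the mean. It is valid simultaneously for all such classes, so imposing further true convex constraints costs nothing in the threshold.

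*Proof Outline:* By duality, the statistic is at most a log-likelihood ratio maximized over nonnegative convex functions. After the quantile transform, each such function first decreases and then increases. The maximum over functions of this shape is controlled by convex minorants of exponential random walks, whose law is known and does not involve $\nu$. See Appendix A.2.

No universal threshold exists for general convex classes, as Examples 4.3 and 4.4 will show. For them, the next result reduces concentration to two elementary quantities.

**Theorem 3.2 (Concentration for convex classes).** *Let $\mathcal P$ be a nonempty convex Borel set of laws, and let $\nu$ be any law. Put*
$$Z_n=\inf_{P\in\mathcal P}n\,\mathrm{KL}(\hat\nu_n,P),\qquad G_{\mathcal P}(y)=\frac1{\sup_{P\in\mathcal P}P\{y\}},$$
*so that $Z_1=\log G_{\mathcal P}(X_1)$. For all $n\ge1$, $s\in(0,1)$ and $b\ge1$,*
$$\log\mathbb E\,e^{sZ_n}\le\frac{2b^s}{(1-s)^2}\max_{k\le n}\mathbb E[Z_k]+n\,\nu\big(G_{\mathcal P}^s\,\mathbb I\{G_{\mathcal P}>b\}\big).$$

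The bound holds for every $s<1$, which is the range needed to recover the exact constant in the regret. The proof is in Appendix A.3.

## 4 The $\mathrm{KL}_{\inf}$-UCB Algorithm and its Optimality

Given a threshold $f(t,n)\ge0$, define the index
$$U_a(n,t)=\sup\{m(P):P\in\mathcal L,\ n\,\mathrm{KL}(\hat\nu_{a,n},P)\le f(t,n)\},\qquad\sup\emptyset=-\infty.$$

> **Algorithm 1 ($\mathrm{KL}_{\inf}$-UCB).** Pull each arm once. In each round $t>K$, pull an arm maximizing $U_a(N_a(t-1),t)$. Break ties by a priority order fixed in advance.

We call $f$ *admissible* if it is nondecreasing in $t$ and, for every $\eta>0$, there is $C_\eta$ such that
$$|f(t,n)-\log t|\le\eta(\log t+n)+C_\eta\qquad\text{for all }t\ge3,\ n\ge1.$$
The thresholds of Panda and Agrawal are admissible. So is
$$f^\star(t,n)=\beta(\ell_t,n),\qquad\ell_t=\log t+2\log\log t.$$

**Theorem 4.1.** *With the threshold $f^\star$, Algorithm 1 is $\mathcal L^K$-optimal for every regular contraction-closed class $\mathcal L$.*

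We now turn to arbitrary convex classes. Write $D(Q)=\inf_{P\in\mathcal L}\mathrm{KL}(Q,P)$ and $G=G_{\mathcal L}$, and consider two conditions.

- **(C1) One sample.** $\nu(G^s)<\infty$ for every $\nu\in\mathcal L$ and $s\in(0,1)$.
- **(C2) Law of large numbers.** There is a sequence $\rho_n\to0$ such that $\mathbb E_\nu[D(\hat\nu_n)]=O(\rho_n)$ for every $\nu\in\mathcal L$ whose mean is not the smallest in $\mathcal L$.

The sequence $\rho_n$ may decay arbitrarily slowly, and the implied constant may depend on $\nu$.

**Theorem 4.2 (Characterization).** *Let $\mathcal L$ be a regular convex class containing two laws with different means. The following are equivalent.*

1. *Algorithm 1 is $\mathcal L^K$-optimal for some admissible threshold.*
2. *For some admissible threshold, $\mathbb E[R(T)]=o(T^\eta)$ on every instance and for every $\eta>0$.*
3. *Conditions (C1) and (C2) hold.*

The two theorems are proved in Appendices A.4 and A.5. The following examples show that neither condition implies the other.

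**Example 4.3 (Count rewards).** Let $q_k>0$ satisfy $\sum_{k\ge1}q_k\le1$ and $\sum_kkq_k<\infty$. Let $\mathcal L$ consist of the laws on $\{0,1,\dots\}$ with $P\{k\}\le q_k$ for all $k\ge1$. This class is regular and convex.

For an empirical frequency $\hat p$ with mean $p$, Jensen's inequality gives $\mathbb E[\hat p\log(\hat p/p)]\le p\log(1+\frac1{np})$, and the right side increases with $p$. Therefore
$$\mathbb E[D(\hat\nu_n)]\le\mathbb E[\mathrm{KL}(\hat\nu_n,\nu)]\le\frac1n+\sum_{k\ge1}q_k\log\Big(1+\frac1{nq_k}\Big)\longrightarrow0,$$
so (C2) holds. Since $G(k)=1/q_k$, the algorithm can be made optimal if and only if $\sum_kq_k^\epsilon<\infty$ for every $\epsilon>0$.

Now take $q_k=k^{-\alpha}/2$ with $\alpha>2$, and let $\nu_1\{k\}=q_k$ for $k\ge1$ and $\nu_2=\delta_0$. With probability $T^{-1+1/\alpha+o(1)}$, the first reward of arm 1 satisfies $\log G>f(T,1)$, and that arm is not pulled again by time $T$. Hence
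$$\mathbb E[R(T)]\ge T^{1/\alpha-o(1)}\quad\text{for every admissible threshold}.$$
This class lies inside a moment-bounded class, for which the algorithm has logarithmic regret. Supplying the smaller and still correct model makes the regret polynomial.

**Example 4.4 (Symmetry).** Let $\mathcal L$ consist of the laws on $[0,1]$ whose restriction to $(0,1)$ is symmetric about $1/2$. This class is regular and convex, and $G\le2$ on $[0,1]$. Under the uniform law, $D(\hat\nu_n)=\log2$ almost surely, so (C2) fails. Played against $\delta_0$, a uniform arm receives only $O(\log T)$ pulls, and the regret is linear.

## 5 Regret Tail Characterization

For $\nu\in\mathcal L$ and $x<m(\nu)$, define
$$c(\nu,x)=\inf_Q\frac{\mathrm{KL}(Q,\nu)}{\mathrm{KL}_{\inf}(Q,x)}\in[1,\infty].$$
The infimum runs over all laws $Q$ on $\mathbb R$ with a finite numerator and a positive denominator, and $\inf\emptyset=\infty$. For $\gamma\in(0,1)$, let $\mathcal D_\gamma(T)=[\log^{1+\gamma}T,\,(1-\gamma)T]$.

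**Theorem 5.1.** *Let $\mathcal L$ be regular and contraction-closed, and run Algorithm 1 with $f^\star$. Fix an instance and an arm $i\ge2$.*

*(a) We have*
$$\limsup_{T\to\infty}\ \sup_{y\in\mathcal D_\gamma(T)}\frac{\log\mathbb P(N_i(T)>y)}{\log y}\le-(i-1).$$

*(b) If $\mathcal L$ is also convex, then, uniformly over $y\in\mathcal D_\gamma(T)$,*
$$\frac{\log\mathbb P(N_i(T)>y)}{\log y}\longrightarrow-\sum_{j<i}c(\nu_j,\mu_i)\qquad\text{as }T\to\infty.$$

The proof is in Appendix A.6. The lower bound of Fan and Glynn has the same form, with $Q$ restricted to members of $\mathcal L$ of mean below $\mu_i$. For bounded rewards this restriction has no effect, so their bound is attained. In general it matters, because the algorithm also abandons an arm whose sample appears to violate the model.

**Example 5.2.** Let $\mathcal L=\{P:\mathbb E_PX^2\le1\}$, $\nu_1=\frac12\delta_{1/5}+\frac12\delta_{7/5}$ and $\nu_2=\delta_0$. Every law with negative mean has infinite divergence from $\nu_1$, so the Fan–Glynn bound is vacuous. However, $\mathbb E_{\nu_1}X^2=1$ and $\mathbb E_{\nu_1}|X|^{2s}>1$ for every $s>1$. Lemma A.7 with $\phi(y)=y^2$ therefore gives $c(\nu_1,0)=1$. Thus $\mathbb P(N_2(T)>y)=y^{-1+o(1)}$, although Panda and Agrawal show that this class is not discrimination equivalent.

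## 6 Conclusion, Limitations and Future Works

The concentration needed by $\mathrm{KL}_{\inf}$-UCB holds with universal constants for every contraction-closed model. For regular convex models, optimality is equivalent to a one-sample moment condition together with a law of large numbers.

Several questions remain. Theorems 4.2 and 5.1(b) require convexity, so we do not obtain the exact tail exponent for the sub-Gaussian class. The necessity part of Theorem 4.2 concerns the plug-in index with fixed tie-breaking, and does not exclude modified algorithms. We have not optimized the lower-order terms of $f^\star$ or studied the cost of computing the index under infinitely many constraints.

## References

- Abramson, J. and Pitman, J. (2011). Concave majorants of random walks and related Poisson processes. *Combin. Probab. Comput.* 20.
- Agrawal, S., Juneja, S., and Koolen, W. M. (2021a). Regret minimization in heavy-tailed bandits. *COLT*.
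- Agrawal, S., Koolen, W. M., and Juneja, S. (2021b). Optimal best-arm identification methods for tail-risk measures. *NeurIPS*.
- Agrawal, S., Ram, A., and Ramdas, A. (2025). On stopping times of power-one sequential tests: tight lower and upper bounds. arXiv:2504.19952.
- Baudry, D., Suzuki, K., and Honda, J. (2023). A general recipe for the analysis of randomized multi-armed bandit algorithms. Preprint.
- Beiglböck, M. and Juillet, N. (2016). On a problem of optimal transport under marginal martingale constraints. *Ann. Probab.* 44.
- Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Math. Oper. Res.* 5.
- Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17.
- Cappé, O., Garivier, A., Maillard, O.-A., Munos, R., and Stoltz, G. (2013). Kullback–Leibler upper confidence bounds for optimal sequential allocation. *Ann. Statist.* 41.
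- Dembo, A. and Zeitouni, O. (2010). *Large Deviations Techniques and Applications*. Springer.
- Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39.
- Fan, L. and Glynn, P. W. (2025). The fragility of optimized bandit algorithms. *Oper. Res.* arXiv:2109.13595.
- Groeneboom, P. and Pyke, R. (1983). Asymptotic normality of statistics based on the convex minorants of empirical distribution functions. *Ann. Probab.* 11.
- Gupta, P., Sethi, A., and Agrawal, S. (2026). Reliable scale-free bandits via empirical likelihood. arXiv:2610.18055.
- Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. *COLT*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Larsson, M., Ramdas, A., and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.* 53.
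- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Panda, S. and Agrawal, S. (2026). Regret tail characterization of optimal bandit algorithms with generic rewards. arXiv:2604.14876.
- Ram, A. and Ramdas, A. (2026). Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.
- Ramdas, A. (2026). Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. arXiv:2612.15875.
- Shaked, M. and Shanthikumar, J. G. (2007). *Stochastic Orders*. Springer.
- Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* 2.
- Vitale, R. A. (1996). The Wills functional and Gaussian processes. *Ann. Probab.* 24.

## A Appendix

### A.1 Standard Tools

Let $d$ denote the Lévy metric. We use the following published facts.

- **(T1)** $\mathrm{KL}$ is jointly convex and jointly weakly lower semicontinuous. Pinsker's inequality gives $d(Q,P)\le\sqrt{\mathrm{KL}(Q,P)/2}$. If $\psi\ge0$ and $P(\psi)\le1$, then $Q(\log\psi)\le\mathrm{KL}(Q,P)$ whenever the left side is defined (Dembo and Zeitouni, 2010).
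- **(T2)** $\mathbb P(d(\hat\nu_n,\nu)>\epsilon)\le2e^{-2n\epsilon^2}$ (Massart, 1990).
- **(T3)** For every $Q$ and $\epsilon>0$, Sanov's theorem gives $\liminf_n\frac1n\log\mathbb P(d(\hat\nu_n,Q)<\epsilon)\ge-\mathrm{KL}(Q,\nu)$.
- **(T4)** If $m(P')=m(P)$ and $\mathbb E_{P'}(X-t)_+\le\mathbb E_P(X-t)_+$ for all $t$, then $P'\preceq P$ (Shaked and Shanthikumar, 2007, Section 3.A).
- **(T5)** Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. If $H:\mathcal X\times\mathcal Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\max_{\mathcal X}\inf_{\mathcal Y}H=\inf_{\mathcal Y}\max_{\mathcal X}H$ (K. Fan, 1953).
- **(T6)** Consider a $k$-step random walk with i.i.d. continuously distributed increments. The unordered pairs (length, increment) of the faces of its greatest convex minorant have the following law. The lengths are the cycle lengths of a uniform permutation of $k$ elements. Given the lengths, the increments are independent, and a face of length $j$ has the increment of a $j$-step walk (Sparre Andersen, 1954; Abramson and Pitman, 2011).

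Infima of $\mathrm{KL}(\hat\nu_n,P)$ over Borel sets of laws are universally measurable in the sample, and we work with completed probability spaces. We also use the first-order condition for log-optimality (Bell and Cover, 1980).

**Lemma A.1.** *Let $C\subset[0,\infty)^n$ be convex and bounded, and suppose it contains a strictly positive vector. Then $\sum_i\log v_i$ has a strictly positive maximizer $v^*$ on the closure of $C$, and $\sum_iv_i/v_i^*\le n$ for all $v\in C$.*

*Proof.* A maximizer exists by compactness and upper semicontinuity, and it is positive because the maximum is finite. The derivative at $v^*$ in the direction $v-v^*$ equals $\sum_iv_i/v_i^*-n$ and must be nonpositive. ∎

### A.2 Proof of Theorem 3.1

Call $\phi:\mathbb R\to[0,\infty)$ a *valley function* if it is nonincreasing on $(-\infty,y_0]$ and nondecreasing on $(y_0,\infty)$ for some $y_0\in[-\infty,\infty]$. Every positive power of a nonnegative convex function is a valley function. Define
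$$\Lambda_n=\sup\Big\{\sum_{i\le n}\log\phi(X_i):\ \phi\text{ a valley function},\ \nu(\phi)\le1\Big\}.$$

**Lemma A.2.** *For every $\nu$ and $z\ge0$, $\mathbb P(\exists n:\Lambda_n\ge\beta(z,n))\le e^{-z}$. Moreover, the vectors $(\phi(X_i))_{i\le n}$ in this supremum almost surely form a bounded set.*

*Proof.* **Reduction to exponential variables.** Fix $n$ and write $X_i=F^{-1}(V_i)$, where $F$ is the distribution function of $\nu$ and the $V_i$ are independent uniforms. The $n+1$ spacings of the ordered $V_i$ can be represented as $E_i/S$, where $E_1,\dots,E_{n+1}$ are independent standard exponentials and $S$ is their sum.

Let $\phi$ be a valley function with $\nu(\phi)\le1$. Let $v_i$ be its value at the $i$-th smallest sample, and let $k$ be the number of samples that are at most $y_0$. The function $\phi\circ F^{-1}$ is nonincreasing on $(0,F(y_0)]$ and nondecreasing afterwards, and its integral is at most one. Bound it below on the spacing to the left of each of the first $k$ points, and on the spacing to the right of each remaining point. This gives
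$$\sum_{i\le k}v_iE_i+\sum_{i>k}v_iE_{i+1}\le S.\tag{2}$$
The boundedness claim follows. Adding the nonnegative slack in (2) to $\sum_i\log v_i$, we obtain
$$\sum_i\log v_i\le W_k:=M(E_1,\dots,E_k)+E_{k+1}+M(E_{n+1},E_n,\dots,E_{k+2}),$$
where $M$ of an empty list is zero and
$$M(E_1,\dots,E_k)=\sup_{v_1\ge\dots\ge v_k>0}\ \sum_{i\le k}\big[\log v_i-(v_i-1)E_i\big].$$
Thus $\Lambda_n\le\max_{0\le k\le n}W_k$, and each $W_k$ is a sum of three independent terms.

**Controlling $M$.** Let $\bar E_1,\dots,\bar E_k$ be the unit-step slopes of the greatest convex minorant of the walk with increments $E_1,\dots,E_k$. The partial sums of $E_i-\bar E_i$ are nonnegative, and the last one is zero. Summation by parts therefore gives $\sum_i(v_i-1)(E_i-\bar E_i)\ge0$ for nonincreasing $v$. Hence
$$M\le\sum_{i\le k}I(\bar E_i),\qquad I(y)=\sup_{v>0}[\log v-(v-1)y]=y-1-\log y.$$
A face of length $j$ and slope $Y$ contributes $jI(Y)$ to this sum.

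The average $Y$ of $j$ standard exponentials has density $e^{-jI(y)}/(yA(j))$, where
$$A(u)=\int_0^\infty e^{-uI(y)}\,\frac{dy}y=\frac{e^u\,\Gamma(u)}{u^u}.$$
The derivative of $\log(uA(u))$ is $(\log\Gamma)'(u+1)-\log u$. It is positive because $\log u=\log\Gamma(u+1)-\log\Gamma(u)$ and $\log\Gamma$ is strictly convex. So $uA(u)$ is increasing, and for $s\in(0,1)$,
$$\mathbb Ee^{sjI(Y)}=\frac{A((1-s)j)}{A(j)}\le\frac1{1-s}.$$
The number of cycles of a uniform permutation of $k$ elements is distributed as a sum of independent Bernoulli$(1/i)$ variables, $i\le k$. By (T6),
$$\mathbb Ee^{sM}\le\prod_{i\le k}\Big(1+\frac s{(1-s)i}\Big)\le\exp\Big(\frac s{1-s}(1+\log n)\Big).$$

**Conclusion.** Since $\mathbb Ee^{sE_{k+1}}=1/(1-s)\le e^{s/(1-s)}$, we have $\log\mathbb Ee^{sW_k}\le\frac s{1-s}w$ with $w=3+2\log n$. For $u>0$, Markov's inequality with $1-s=\sqrt w/(\sqrt u+\sqrt w)$ gives
$$\mathbb P\big(W_k\ge(\sqrt u+\sqrt w)^2\big)\le e^{-u}.$$
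Take $u=z+3\log(1+n)$ and sum over $k$ and $n$. The total is at most $e^{-z}\sum_{n\ge1}(1+n)^{-2}\le e^{-z}$. ∎

The next lemma connects convex functions to contractions.

**Lemma A.3.** *Let $\mathcal P$ be a convex, weakly compact and uniformly integrable set of laws containing $\nu$. Let $\Phi$ be the set of nonnegative convex Lipschitz functions $\phi$ with $P(\phi)\le1$ for all $P\in\mathcal P$. Almost surely,*
$$\inf\{n\,\mathrm{KL}(\hat\nu_n,P'):P'\preceq P\text{ for some }P\in\mathcal P\}\le\sup_{\phi\in\Phi}\sum_{i\le n}\log\phi(X_i).$$

*Proof.* The set $C=\{(\phi(X_i))_i:\phi\in\Phi\}$ is convex, contains the all-ones vector, and is bounded by Lemma A.2. Take $v^*$ from Lemma A.1 and put
$$\kappa=\sum_{i\le n}\frac1{nv_i^*}\,\delta_{X_i}.$$
Then $\kappa(\phi)\le1$ on $\Phi$. By scaling, $\kappa(\phi)\le\max_{P\in\mathcal P}P(\phi)$ for every nonnegative convex Lipschitz $\phi$. Uniform integrability makes $P\mapsto P(\phi)$ continuous on $\mathcal P$. So (T5) provides a single $P\in\mathcal P$ with $\kappa(\phi)\le P(\phi)$ for all such $\phi$. In particular, $\kappa$ has mass at most one.

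Fix $\eta\in(0,1)$. Complete $(1-\eta)\kappa$ to a probability law $P'$ by placing the missing mass at one point $y$, chosen so that $m(P')=m(P)$.

For $t\ge y$, the new atom contributes nothing to $\mathbb E_{P'}(X-t)_+$, so this expectation is at most $\mathbb E_P(X-t)_+$. For $t\le y$, the same reasoning gives $\mathbb E_{P'}(t-X)_+\le\mathbb E_P(t-X)_+$. Because the means agree, this is equivalent to the inequality for $(X-t)_+$. Hence $P'\preceq P$ by (T4).

Equal samples have equal $v_i^*$, so $\hat\nu_n\{X_i\}/\kappa\{X_i\}=v_i^*$. It follows that
$$n\,\mathrm{KL}(\hat\nu_n,P')\le\sum_i\log v_i^*-n\log(1-\eta).$$
Let $\eta\downarrow0$. ∎

With $\mathcal P=\{\nu\}$, Lemma A.3 gives
$$\inf_{P\preceq\nu}n\,\mathrm{KL}(\hat\nu_n,P)\le\Lambda_n.\tag{3}$$
Theorem 3.1 now follows from Lemma A.2. Its last statement holds because contractions preserve the mean. ∎

### A.3 Proof of Theorem 3.2

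The main step compares a supremum of products with a supremum of randomly thinned sums.

**Lemma A.4.** *Let $\alpha\in(0,1)$, and let $\mathcal F$ be a nonempty family of functions $u\ge\alpha$ with a $\nu$-integrable envelope. Assume that the suprema in the proof are measurable. Let $\xi_i$ be i.i.d. Bernoulli$(\alpha)$ variables, independent of the sample. Then*
$$\log\mathbb E\sup_{u\in\mathcal F}\prod_{i\le n}u(X_i)\le\frac1\alpha\,\mathbb E\sup_{u\in\mathcal F}\sum_{i\le n}\xi_i\big(u(X_i)-1\big).$$

*Proof.* **One coordinate.** We claim that for every $a:\mathcal F\to\mathbb R$ that is bounded above,
$$\log\mathbb E\sup_ue^{a(u)}u(X)\le\mathbb E\sup_u\Big[a(u)+\frac\xi\alpha\big(u(X)-1\big)\Big].\tag{4}$$
Adding a constant to $a$ shifts both sides equally, so assume $\sup a=0$. The right side then equals $\mathbb EV-1$, where
$$V=\sup_u[\alpha a(u)+u(X)]\ge\alpha.$$
Fix $u$ and put $w=e^{a(u)}u(X)$. If $w\le\alpha$, then $w\le V$. If $w>\alpha$, then
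$$u(X)=we^{-a(u)}\ge w-wa(u)\ge w-\alpha a(u),$$
and again $w\le V$. The left side of (4) is therefore at most $\log\mathbb EV\le\mathbb EV-1$.

**Replacing coordinates one at a time.** For $0\le k\le n$, let
$$H_k=\sup_u\Big[\sum_{i\le k}\log u(X_i)+\sum_{i>k}\frac{\xi_i}\alpha\big(u(X_i)-1\big)\Big],\qquad\Psi_k=\mathbb E_{>k}\log\mathbb E_{\le k}\,e^{H_k}.$$
Subscripts indicate which pairs $(X_i,\xi_i)$ are integrated. The envelope and the bound $u\ge\alpha$ make these quantities finite.

Applied to coordinate $k$, (4) gives $\mathbb E_ke^{H_k}\le\exp(\mathbb E_kH_{k-1})$. The functional $H\mapsto\log\mathbb E_{<k}e^H$ is convex, so Jensen's inequality yields
$$\log\mathbb E_{\le k}e^{H_k}\le\log\mathbb E_{<k}\exp(\mathbb E_kH_{k-1})\le\mathbb E_k\log\mathbb E_{<k}e^{H_{k-1}}.$$
Hence $\Psi_k\le\Psi_{k-1}$. The lemma is the inequality $\Psi_n\le\Psi_0$. ∎

We now prove the theorem. We may assume $\nu(G_{\mathcal P}^s)<\infty$, since otherwise the bound is trivial.

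**Duality.** Let $\mathcal E$ be the set of Borel functions $\psi\ge0$ with $P(\psi)\le1$ for all $P\in\mathcal P$. It is convex and contains the constant $1$, and each of its members is at most $G_{\mathcal P}$. We claim that, almost surely,
$$Z_n=\sup_{\psi\in\mathcal E}\sum_{i\le n}\log\psi(X_i).\tag{5}$$
The inequality "$\ge$" is (T1). For the converse, apply Lemma A.1 to $\{(P\{X_i\})_i:P\in\mathcal P\}$. This set contains a positive vector, because $\mathcal P$ is convex and each $G_{\mathcal P}(X_i)$ is finite. Put $\psi(X_i)=\hat\nu_n\{X_i\}/v_i^*$, and $\psi=0$ off the sample. Then $P(\psi)=\frac1n\sum_iP\{X_i\}/v_i^*\le1$ for all $P\in\mathcal P$, and $\sum_i\log\psi(X_i)=Z_n$.

**A scalar inequality.** Let $\lambda=(1-s)b^{-s}$, $\alpha=(1-s)/2$ and
$$L(v)=1+\frac s\lambda\log(1-\lambda+\lambda v).$$
On $(0,b]$, the derivative of $v^{1-s}$ is at least $\lambda$. So $v^{1-s}-(1-\lambda+\lambda v)$ is nonpositive on $(0,1]$ and nonnegative on $[1,b]$. The same is then true of
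$$\frac d{dv}\big(L(v)-v^s\big)=\frac s{1-\lambda+\lambda v}-\frac s{v^{1-s}}.$$
Since $L(1)=1$, we obtain $L(v)\ge v^s$ on $[0,b]$.

Next, $\lambda\le1-s$ and $\log(1/s)\le(1-s)/\sqrt s$. So for every $v\ge0$,
$$L(v)\ge L(0)\ge1+\frac s{1-s}\log s\ge1-\sqrt s\ge\alpha.$$

**Conclusion.** Apply Lemma A.4 to the functions
$$u_\psi=L(\psi)+G_{\mathcal P}^s\,\mathbb I\{G_{\mathcal P}>b\},\qquad\psi\in\mathcal E.$$
They satisfy $u_\psi\ge\max(\alpha,\psi^s)$ and have an integrable envelope. The suprema $H_k$ are universally measurable: their objectives are continuous and nondecreasing in the values $\psi(X_i)$, so it suffices to use functions $\psi$ that are rational on the sample and zero elsewhere.

By (5), the left side of Lemma A.4 is at least $\log\mathbb Ee^{sZ_n}$. For the right side, note that $1-\lambda+\lambda\psi\in\mathcal E$, and apply (5) to the subsample $\{X_i:\xi_i=1\}$. Given the $\xi_i$, this is an i.i.d. sample of size at most $n$. Therefore
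$$\log\mathbb Ee^{sZ_n}\le\frac s{\alpha\lambda}\max_{k\le n}\mathbb E[Z_k]+n\,\nu\big(G_{\mathcal P}^s\,\mathbb I\{G_{\mathcal P}>b\}\big).$$
Finally, $s/(\alpha\lambda)\le2b^s/(1-s)^2$. ∎

### A.4 Proof of Theorem 4.1

By the definition of the index,
$$U_a(n,t)<x\quad\Longrightarrow\quad n\,\mathrm{KL}_{\inf}(\hat\nu_{a,n},x)\ge f(t,n).\tag{6}$$
The following compactness lemma takes the place of the second assumption of Panda and Agrawal.

**Lemma A.5.** *Let $\mathcal L$ be regular.*

*(a) Each set $\{P\in\mathcal L:|m(P)|\le R\}$ is uniformly integrable and weakly compact, and $m$ is continuous on it. If $\mathcal L$ is convex, its means are bounded.*

*(b) If $\nu\in\mathcal L$ and $x>m(\nu)$, then $\mathrm{KL}_{\inf}(\nu,x)>0$.*

*(c) Let $Q$ be any law and let $0<r<\mathrm{KL}_{\inf}(Q,x)$. There is $\epsilon>0$ such that $U_a(n,t)\le x-\epsilon$ whenever $d(\hat\nu_{a,n},Q)\le\epsilon$ and $f(t,n)\le nr$.*

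*Proof.* (a) Bounded means and Definition 2.2 give uniform integrability, hence tightness and continuity of $m$. Weak closedness then gives compactness. Let $\bar A=\sup_{P\in\mathcal L}\mathbb E_P|X-m(P)|<\infty$. The equal mixture of $P$ and $P'$ has mean absolute deviation at least $|m(P)-m(P')|/2$. So the means of a convex class differ by at most $2\bar A$.

(c) Otherwise there are laws $\kappa_j\to Q$ and $P_j\in\mathcal L$ with $\mathrm{KL}(\kappa_j,P_j)\le r$ and $m(P_j)>x-1/j$. Choose a bounded interval $J$ with $\kappa_j(J)\ge1/2$ for all $j$. Data processing gives
$$r\ge\tfrac12\log\frac1{P_j(J)}-\log2,$$
so $P_j(J)$ stays away from zero. Since $P_j(J)\le\bar A/\operatorname{dist}(m(P_j),J)$, the means are bounded. By (a), a subsequence converges to some $P\in\mathcal L$ with $m(P)\ge x$. By (T1), $\mathrm{KL}(Q,P)\le r$, a contradiction.

(b) If $\mathrm{KL}_{\inf}(\nu,x)=0$, the same argument with $\kappa_j=\nu$ yields $P$ with $\mathrm{KL}(\nu,P)=0$ and $m(P)\ge x$. This is impossible. ∎

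**Lemma A.6.** *Let $\mathcal L$ be regular and $f$ admissible. Suppose that on every instance, for every $x<\mu_1$,*
$$\sum_{t\ge3}\mathbb P\big(\exists n:\ n\,\mathrm{KL}_{\inf}(\hat\nu_{1,n},x)\ge f(t,n)\big)<\infty.\tag{7}$$
*Then Algorithm 1 is $\mathcal L^K$-optimal.*

*Proof.* Fix $a\ge2$ and $0<r<\mathrm{KL}_{\inf}(\nu_a,\mu_1)$. Take $\epsilon$ from Lemma A.5(c) with $Q=\nu_a$ and $x=\mu_1$. Suppose arm $a$ has $n$ samples and is pulled in a round $t\in(K,T]$. Then at least one of the following holds:

- the index of arm 1 in that round is below $\mu_1-\epsilon/2$;
- $d(\hat\nu_{a,n},\nu_a)>\epsilon$;
- $nr<f(T,n)$.

By (6) and (7), the first case accounts for $O(1)$ pulls in expectation. Each value of $n$ occurs at most once, so by (T2) the second case does too. For $0<\eta<r$, admissibility shows that the third case forces $n\le((1+\eta)\log T+C_\eta)/(r-\eta)$. Divide by $\log T$ and let $T\to\infty$. Then let $\eta\downarrow0$ and $r\uparrow\mathrm{KL}_{\inf}(\nu_a,\mu_1)$. ∎

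For $f=f^\star$, Theorem 3.1 and the monotonicity of $\mathrm{KL}_{\inf}$ in $x$ bound the $t$-th term of (7) by $1/(t\log^2t)$. This proves Theorem 4.1. ∎

### A.5 Proof of Theorem 4.2

**Statement 1 implies statement 2.** This follows from Lemma A.5(b).

**Statement 2 implies statement 3.** Let $\nu\in\mathcal L$ have a mean that is not the smallest. By convexity, there is an instance whose best arm has law $\nu$. Place that arm last in the priority order. If $nD(\hat\nu_n)>f(T,n)$, its index with $n$ samples is $-\infty$ through round $T$, so it receives at most $n$ pulls. Hence
$$\mathbb E[R(T)]\ge\Delta_2\,(T-n)\,\mathbb P\big(nD(\hat\nu_n)>f(T,n)\big).\tag{8}$$

Take $n=1$. Since $f(T,1)=(1+o(1))\log T$, (8) gives $\nu\{G>y\}\le y^{-1+o(1)}$. So $\nu(G^s)<\infty$ for all $s<1$. For a law with the smallest mean, apply this to its equal mixture with a law of larger mean. This proves (C1).

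Next take $T=2n$. For large $n$, (8) gives
$$\mathbb P\big(D(\hat\nu_n)>f(2n,n)/n\big)\le n^{-1/2}.$$
By convexity, $0\le D(\hat\nu_n)\le\frac1n\sum_i\log G(X_i)$, and the right side is bounded in $L^2$ by (C1). The Cauchy–Schwarz inequality now gives (C2) with $\rho_n=f(2n,n)/n+n^{-1/4}$.

**Statement 3 implies statement 1.** We construct an admissible threshold satisfying (7).

*Step 1: normalizations.* The quantity $M_s=\sup_{\nu\in\mathcal L}\nu(G^s)$ is finite for each $s<1$. Otherwise, choose $\nu^{(j)}\in\mathcal L$ with $\nu^{(j)}(G^s)\ge2^j$. The mixture $\sum_{j\ge1}2^{-j}\nu^{(j)}$ lies in the closed convex set $\mathcal L$ and violates (C1).

Replace $\rho_n$ by $\frac1n\max\{1,\max_{k\le n}k\min(\rho_k,1)\}$. We may then assume that $1/n\le\rho_n\le1$, that $n\rho_n$ is nondecreasing, and still that $\rho_n\to0$.

*Step 2: adding the mean constraint.* Fix a best arm with law $\nu$, and fix $x<m(\nu)$. Let $\mathcal P=\{P\in\mathcal L:m(P)\ge x\}$ and $Z_n=n\,\mathrm{KL}_{\inf}(\hat\nu_n,x)$. The means in $\mathcal L$ are bounded, so there is $\theta\in(0,1)$ with $(1-\theta)\nu+\theta P\in\mathcal P$ for every $P\in\mathcal L$. Consequently,
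$$\mathrm{KL}_{\inf}(Q,x)\le D(Q)+\log(1/\theta)\ \text{ for all }Q,\qquad G_{\mathcal P}\le G/\theta.$$

Choose $\epsilon>0$ so that every $P\in\mathcal L$ with $d(P,\nu)\le2\epsilon$ lies in $\mathcal P$. If $d(\hat\nu_n,\nu)\le\epsilon$ and $D(\hat\nu_n)<2\epsilon^2$, Pinsker's inequality gives $\mathrm{KL}_{\inf}(\hat\nu_n,x)=D(\hat\nu_n)$. By Markov's inequality and (T2),
$$\frac{\mathbb E[Z_n]}n\le\mathbb E[D(\hat\nu_n)]+\log(1/\theta)\Big(\frac{\mathbb E[D(\hat\nu_n)]}{2\epsilon^2}+2e^{-2n\epsilon^2}\Big).$$
Also $\mathbb E[D(\hat\nu_n)]\le\nu(\log G)<\infty$ for every $n$. So (C2) gives a constant $C$ with $\max_{k\le n}\mathbb E[Z_k]\le Cn\rho_n$ for all $n$.

*Step 3: exponential moments.* For an integer $j\ge2$, let $s_j=1-1/j$ and $A_j=2j^2+M_{1-1/(2j)}$. Apply Theorem 3.2 with $s=s_j$ and $b=\rho_n^{-1/2}$. Since
$$\nu\big(G_{\mathcal P}^{s_j}\,\mathbb I\{G_{\mathcal P}>b\}\big)\le b^{-1/(2j)}M_{1-1/(2j)}/\theta,$$
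we obtain
$$\log\mathbb Ee^{s_jZ_n}\le C'A_j\,n\rho_n^{1/(4j)},\qquad C'=\max(C,1/\theta).\tag{9}$$
Only $C'$ depends on $\nu$ and $x$, and it does not depend on $j$ or $n$.

*Step 4: the threshold.* Let $g(n)=n/\log(e/\rho_n)$, so that $g(n)=o(n)$. Both $n\rho_n^{1/(4j)}$ and $\log(1+n)$ are $o(g(n))$. Hence
$$B_j=j+\sup_n\Big[jA_j\,n\rho_n^{1/(4j)}+2\log(1+n)-\tfrac12g(n)\Big]_+<\infty.$$
Define
$$h(t)=\min_{j\ge2}\frac{\ell_t+B_j}{s_j},\qquad f(t,n)=h(t)+g(n).$$
These depend only on the class. The function $h$ is nondecreasing and $h(t)/\ell_t\to1$, so $f$ is admissible. The same limit forces the minimizing index $j=j(t)$ to tend to infinity.

Once $j(t)\ge C'$, Markov's inequality, (9) and $s_j\ge1/2$ give
$$\mathbb P\big(Z_n\ge f(t,n)\big)\le\exp\Big(jA_j\,n\rho_n^{1/(4j)}-\tfrac12g(n)-B_j-\ell_t\Big)\le\frac{e^{-\ell_t}}{(1+n)^2}.$$
Summing over $n$ and $t$ proves (7), and Lemma A.6 applies. ∎

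### A.6 Proof of Theorem 5.1

**Lemma A.7.** *Let $\nu\in\mathcal L$, $x<m(\nu)$, and $0<s\le c(\nu,x)$ with $s$ finite. If $\phi\ge0$ is Borel and $P(\phi)\le1$ for all $P\in\mathcal L$ with $m(P)\ge x$, then $\nu(\phi^s)\le1$.*

*Proof.* Otherwise some bounded truncation $\psi$ of $\phi$ has $\nu(\psi^s)>1$. Let $dQ=\psi^s\,d\nu/\nu(\psi^s)$. By (T1),
$$\mathrm{KL}(Q,\nu)=s\,Q(\log\psi)-\log\nu(\psi^s)<s\,Q(\log\psi)\le s\,\mathrm{KL}_{\inf}(Q,x).$$
This contradicts $s\le c(\nu,x)$. ∎

Suppose $\mathcal L$ is convex, regular and contraction-closed. The set $\mathcal P=\{P\in\mathcal L:m(P)\ge x\}$ then meets the hypotheses of Lemma A.3 and contains all contractions of its members. For each $\phi\in\Phi$, Lemma A.7 shows that $\phi^s$ is a valley function with $\nu(\phi^s)\le1$. Therefore, almost surely,
$$s\,n\,\mathrm{KL}_{\inf}(\hat\nu_n,x)\le\Lambda_n\qquad\text{for every finite }s\in[1,c(\nu,x)].$$
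Since $s\beta(z,n)\ge\beta(sz,n)$ for $s\ge1$, Lemma A.2 gives
$$\mathbb P\big(\exists n:\ n\,\mathrm{KL}_{\inf}(\hat\nu_n,x)\ge\beta(z,n)\big)\le e^{-sz}.\tag{10}$$
Without convexity, (10) still holds with $s=1$, by (3).

**Upper bound.** Fix $x\in(\mu_i,\mu_{i-1})$ and $0<r<\mathrm{KL}_{\inf}(\nu_i,x)$. Take $\epsilon$ from Lemma A.5(c) with $Q=\nu_i$. For $y\in\mathcal D_\gamma(T)$, put $k=\lfloor y\rfloor$. For large $T$, admissibility gives $f^\star(T,k)\le kr$ for all such $y$.

If $N_i(T)>y$, arm $i$ is pulled in some round $t\in(k,T]$ while it has exactly $k$ samples. Unless $d(\hat\nu_{i,k},\nu_i)>\epsilon$, its index in that round is below $x$, and hence so is every other index. By (6), each arm $j<i$ then satisfies
$$\exists n:\ n\,\mathrm{KL}_{\inf}(\hat\nu_{j,n},x)\ge\beta(\log k,n).$$
These events involve different reward sequences and are independent. By (T2) and (10),
$$\mathbb P(N_i(T)>y)\le2e^{-2k\epsilon^2}+k^{-\sum_{j<i}s_j}.\tag{11}$$
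The choice $s_j=1$ proves part (a).

If $\mathcal L$ is convex, (11) holds for any finite $s_j\in[1,c(\nu_j,x)]$. Write $x=(1-\theta)\mu_i+\theta\mu_j$. Mixing a feasible law with $\nu_j$ gives
$$\mathrm{KL}_{\inf}(Q,x)\le(1-\theta)\,\mathrm{KL}_{\inf}(Q,\mu_i)+\theta\,\mathrm{KL}(Q,\nu_j).$$
It follows that
$$\frac1{c(\nu_j,x)}\le\frac{1-\theta}{c(\nu_j,\mu_i)}+\theta.$$
Letting $x\downarrow\mu_i$ proves the upper bound in part (b), including the case of an infinite exponent.

**Lower bound.** We may assume that $c(\nu_j,\mu_i)<\infty$ for all $j<i$. Fix $\eta>0$. For each $j<i$, choose a law $Q_j$ and a number $0<r_j<\mathrm{KL}_{\inf}(Q_j,\mu_i)$ such that
$$\mathrm{KL}(Q_j,\nu_j)/r_j\le c(\nu_j,\mu_i)+\eta.$$
For each $j>i$, take $Q_j=\nu_j$ and any $0<r_j<\mathrm{KL}_{\inf}(\nu_j,\mu_i)$. For every $j\ne i$, pick $r_j'\in(r_j,\mathrm{KL}_{\inf}(Q_j,\mu_i))$. Let $\epsilon$ be small enough that Lemma A.5(c) holds for all the triples $(Q_j,r_j',\mu_i)$.

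Given $y\in\mathcal D_\gamma(T)$, put $t=\lceil y/(1-\gamma)\rceil\le T$ and $n_j=\lceil(\log t)/r_j\rceil$. For large $T$, we have $f^\star(t,n_j)\le n_jr_j'$, uniformly in $y$. Consider the independent events
$$F_j=\{d(\hat\nu_{j,n_j},Q_j)<\epsilon\}\quad(j\ne i),\qquad F_i=\{\forall n:\ n\,\mathrm{KL}_{\inf}(\hat\nu_{i,n},\mu_i)<\beta(\log3,n)\}.$$

On $F_i$, the index of arm $i$ is always at least $\mu_i$. On $F_j$, the index of arm $j$ with $n_j$ samples is at most $\mu_i-\epsilon$ through round $t$. So on the intersection of these events, each arm $j\ne i$ receives at most $n_j$ pulls by round $t$. For large $T$, this gives
$$N_i(T)\ge t-O(\log t)>y.$$

Theorem 3.1 gives $\mathbb P(F_i)\ge2/3$. By (T2), $\mathbb P(F_j)\to1$ for $j>i$. By (T3), $\mathbb P(F_j)\ge t^{-c(\nu_j,\mu_i)-\eta-o(1)}$ for $j<i$. Multiply these bounds, use $\log t/\log y\to1$ uniformly on $\mathcal D_\gamma(T)$, and let $\eta\downarrow0$. ∎

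## B Relevant literature

The dual form of $\mathrm{KL}_{\inf}$ for bounded rewards is due to Honda and Takemura (2010). Cappé et al. (2013) introduced the empirical KL-UCB index. Agrawal et al. (2021a,b) obtained time-uniform bounds by mixing over a finite-dimensional dual parameter, and Baudry et al. (2023) analyzed randomized algorithms under raw and centered moment conditions. The closest work is Panda and Agrawal (2026). The decompositions in Lemma A.6 and in (11) are standard, and follow that paper, Agrawal et al. (2021a) and Fan and Glynn (2025). The mechanism in our tail lower bound, an unlucky start for each better arm, is that of Fan and Glynn.

Ramdas (2026) characterizes the classes on which *some* policy attains the Burnetas–Katehakis bound, using a policy built from asymptotic e-processes and forced sampling. We do not claim the existence of optimal policies on regular classes as new. Our results concern the plug-in statistic and the algorithm based on it, which can fail even on compact convex classes. Lower semicontinuity arguments like Lemma A.5 appear in sequential testing (Agrawal et al., 2025; Ram and Ramdas, 2026). Gupta et al. (2026) exhibit a different failure of a plug-in index, caused by restricting candidate laws to the observed support.

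The duality (5) is a finite-dimensional case of the duality between log-optimal e-variables and reverse information projections (Larsson et al., 2025). The completion step in Lemma A.3 is an elementary instance of the extended convex order of Beiglböck and Juillet (2016). Groeneboom and Pyke (1983) used the face decomposition (T6) to derive limit laws for statistics based on convex minorants of empirical distribution functions, and Lemma A.2 adapts that idea to a finite-sample bound. Lemma A.4 is an empirical-process analogue of the Tsirelson–Vitale inequality $\log\mathbb E\exp\sup_t(X_t-\frac12\operatorname{Var}X_t)\le\mathbb E\sup_tX_t$ for centered Gaussian processes (Vitale, 1996).
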